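# Sharp Bounds on Fractional Transmissions in Optimal Filters for Compressive Spectroscopy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In compressive Raman detection, the emission rates of $n$ species with known, linearly independent spectra are estimated from photon counts taken through at most $m$ filters. Buzzard and Lucier showed that, without read noise, the filters minimizing the mean squared error can be chosen with at most $n-1$ nonbinary entries each, hence $m(n-1)$ in all. We reduce this total to $\max\{0,\,n(n+1)/2-m\}$ and show that any $k\le n$ of the filters need at most $(n-1)+\dots+(n-k)$ nonbinary entries between them. With read noise the same bounds hold, with $m$ replaced by the number of filters in use. For all $n\ge2$ and $n\le m\le n(n+1)/2$, we construct spectra and rates for which these bounds are attained simultaneously. In particular, without read noise, binary filters are optimal for all spectra and rates if and only if $m\ge n(n+1)/2$.

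**Keywords:** compressive detection, binary filters, optimal design, Poisson noise, read noise

## 1. INTRODUCTION

A programmable spectrometer can estimate the composition of a mixture without recording its spectrum. Light passes through a few filters in turn, and one detector counts the photons transmitted by each. Micromirror devices naturally implement *binary* filters, which pass or block each frequency bin. Such filters have been used for classification from very few photons [2] and with complementary detectors [3], and their precision has been studied through the Cramér–Rao bound [4]. It is therefore useful to know how far an optimal set of filters can be from binary.

Call a filter entry *fractional* if it lies strictly between 0 and 1. For $n$ species, any number $m$ of filters, and no read noise, Buzzard and Lucier [1, Theorem 4.1] showed that $n-1$ fractional entries per filter suffice. They did not decide whether any are necessary. They also announced, for a separate manuscript that we have not seen, three further results: binary filters are optimal when their number may increase, the optimal number is bounded, and three filters can outperform two when $n=2$.

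We determine the worst case for every $n$ and $m$. Put $\nu=n(n+1)/2$. In the model of Section 2 we prove the following.

1. An optimal design using $r$ filters can be chosen with at most $\max\{0,\nu-r\}$ fractional entries in all, and at most $(n-1)+\dots+(n-k)$ in any $k\le n$ filters. Read noise is allowed. The case $k=1$ without read noise is the theorem of [1].
2. Without read noise, $r$ can be replaced by the allowed number $m$. The total bound thus falls by one with each added filter, and every optimal design is binary when $m\ge\nu$.
3. For $n\ge2$, $n\le m\le\nu$, and any level of read noise, there is an open set of spectra and rates for which every optimal design uses $m$ filters and none of these bounds can be lowered.

Several ingredients are known. The equivalence theorem and the Carathéodory bound of $\nu$ support points are standard in the design of experiments [5]. Counting the weights of a design together with its free coordinates goes back to the index of a representation in moment theory [6]. The dimension count in Theorem 4.2 appears in work of Brambilla and Ottaviani on interpolation by quadrics [7, Remark 3.1]. The convexity of Poisson information is classical, and it underlies the recent work of Mota, Saxena and Vilela [8] on optimal binary codes for measuring a physical parameter with a micromirror camera. What is new here is the joint bound on filters and fractional entries, together with the matching construction.

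Sharpness refers to the worst case over both spectra and rates. Our examples have very unequal rates, and we do not claim that the bounds are attained when all rates are equal.

## 2. PROBLEM FORMULATION

We use the model of [1]. The spectra are the columns of a nonnegative $N\times n$ matrix $P$ of rank $n$, and each column sums to 1. Write $p_i\in\mathbb R^n$ for the $i$th row. The vector of emission rates is $\Lambda\ge0$. We assume throughout that every bin receives light, that is, $p_i\cdot\Lambda>0$.

A *filter* is a vector $f\in[0,1]^N$, and its *response* is $a=P^Tf$. A *design* consists of filters $f_1,\dots,f_r$ and times $t_j>0$ with $\sum_jt_j=1$. The measurements are independent. The $j$th is a Poisson count with mean $t_j\,a_j\cdot\Lambda$, plus independent centered read noise of variance $\sigma^2\ge0$.

**Problem 1:** Given $P$, $\Lambda$, $\sigma^2$ and $m\ge n$, find a design with $r\le m$ filters that minimizes the mean squared error of the best linear unbiased estimator of $\Lambda$.

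We call a solution *optimal*. For $\sigma^2=0$ this is equivalent to the problem in [1, Theorem 4.1], with filters that receive no time left out.

## 3. REFORMULATION

Put
$$
v(y)=y\cdot\Lambda+\sigma^2,\qquad H(y)=\frac{yy^T}{v(y)},\qquad y_j=t_ja_j,\qquad M=\sum_jH(y_j),
$$
with $H(0)=0$. By the Gauss–Markov theorem the mean squared error is $\operatorname{tr}M^{-1}$, taken to be infinite when $M$ is singular.

The function $H$ is continuous on the cone generated by the $p_i$. Allowing zero times, we therefore obtain an optimal design by compactness. Its error is finite because $P$ has rank $n$, so $r\ge n$.

Adding a nonzero positive semidefinite matrix to a positive definite $M$ strictly lowers $\operatorname{tr}M^{-1}$. Multiplying a nonzero $y_j$ by a number greater than 1 has this effect. In particular, every response in an optimal design is nonzero, since otherwise its time could be reassigned.

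**Lemma 3.1.** *Let $v(y)>0$ and $h\in\mathbb R^n$. Put $\kappa=h\cdot\Lambda/v(y)$ and $w=h-\kappa y$. For small $|\theta|$,*
$$
H(y+\theta h)=H(y)+\theta L_y(h)+\theta^2\frac{ww^T}{v(y+\theta h)},\qquad
L_y(h)=\frac{\kappa yy^T+yw^T+wy^T}{v(y)}. \tag{1}
$$

*Proof.* Substitute $y+\theta h=(1+\theta\kappa)y+\theta w$ and $v(y+\theta h)=(1+\theta\kappa)v(y)$. ∎

Let $V_j$ be the span of the rows $p_i$ at which $f_j$ is fractional. The next lemma is the linear programming argument of [1].

**Lemma 3.2.** *In an optimal design, $a_j\notin V_j$. Moreover, any filter can be replaced by one with the same response whose fractional entries correspond to linearly independent rows of $P$.*

*Proof.* If $a_j\in V_j$, a small change of the fractional entries produces the response $(1+\theta)a_j$ with $\theta>0$, which lowers the error.

For the second claim, take a vertex of the polytope $\{f\in[0,1]^N:P^Tf=a\}$. A dependence among its fractional rows would place it in the interior of a segment of the polytope. ∎

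## 4. JOINT BOUNDS ON FRACTIONAL ENTRIES

We first show that, without read noise, fractional entries occur only when the limit on the number of filters is binding. This is a form of the binary result announced in [1].

**Theorem 4.1.** *Let $\sigma^2=0$. If some optimal design uses fewer than $m$ filters, then every optimal design is binary.*

*Proof.* Here $M=\sum_jt_jH(a_j)$. Let $M_*$ belong to an optimal design with fewer than $m$ filters. For any response $a$ and $0\le\theta\le1$, the matrix $(1-\theta)M_*+\theta H(a)$ is feasible. Differentiating at $\theta=0$ gives
$$
\operatorname{tr}\big(M_*^{-2}(H(a)-M_*)\big)\le0 .
$$
Average this inequality over the filters of any design and use the convexity of $\operatorname{tr}M^{-1}$. It follows that no design, with any number of filters, has smaller error than $M_*$.

Suppose now that filter $j$ of some optimal design is fractional in bin $i$. Replace it by the two filters $f_j\pm\theta\mathbf e_i$, with $\theta>0$ small, each used for time $t_j/2$. By (1), this adds to $M$ a positive multiple of $ww^T$, where $w=p_i-\kappa a_j$. Since $0\ne p_i\in V_j$ and $a_j\notin V_j$, we have $w\ne0$. The error decreases, a contradiction. ∎

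The main step is to vary all times and all fractional entries together. If there are too many of them, some variation leaves $M$ fixed to first order, and the last term of (1) then improves the design.

**Theorem 4.2.** *Consider an optimal design with $r$ filters. Assume either that $\sigma^2>0$ or that no optimal design has fewer than $r$ filters. Then*
$$
r+\sum_{j=1}^r\dim V_j\le\nu, \tag{2}
$$
*and every set $I$ of $k\le n$ filters satisfies*
$$
\sum_{j\in I}\dim V_j\le(n-1)+(n-2)+\dots+(n-k). \tag{3}
$$

*Proof.* Define a linear map from $\bigoplus_j(\mathbb R\oplus V_j)$ to the symmetric $n\times n$ matrices by
$$
\mathcal L(\tau,z)=\sum_jL_{y_j}(h_j),\qquad h_j=\tau_ja_j+z_j .
$$
Let $\kappa_j$ and $w_j$ be the quantities of Lemma 3.1 for $y_j$ and $h_j$. We show that $\mathcal L$ is injective.

Write $z_j=P^T\phi_j$, with $\phi_j$ supported on the fractional entries of $f_j$. If $\sum_j\tau_j=0$, the times $t_j+\theta\tau_j$ and the filters $f_j+\theta\phi_j/(t_j+\theta\tau_j)$ form a design for all small $|\theta|$. This change replaces $y_j$ by $y_j+\theta h_j$, so the new matrix is
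$$
M+\theta\,\mathcal L(\tau,z)+\theta^2\sum_j\frac{w_jw_j^T}{v(y_j+\theta h_j)}. \tag{4}
$$
By optimality, the linear functional $\operatorname{tr}(M^{-2}\mathcal L(\tau,z))$ vanishes whenever $\sum_j\tau_j=0$. It therefore equals $\mu\sum_j\tau_j$ for some $\mu$. Taking $\tau_j=t_j$ and $z=0$ gives $\mathcal L=\sum_j(2-\kappa_j)H(y_j)$ with $0<\kappa_j\le1$. Hence $\mu>0$.

Now suppose $\mathcal L(\tau,z)=0$. Then $\sum_j\tau_j=0$, so (4) is feasible, and optimality forces every $w_j$ to vanish. Thus $z_j$ is a multiple of $a_j$, and Lemma 3.2 gives $z_j=0$. Consequently
$$
0=w_j=\frac{\tau_j\sigma^2}{t_j\,v(y_j)}\,y_j .
$$
If $\sigma^2>0$, this gives $\tau=0$. If $\sigma^2=0$, then $M$ is linear in the times, and both $M$ and the total time are constant along $t+\theta\tau$. Were $\tau\ne0$, we could increase $\theta$ until a time vanished and obtain an optimal design with fewer filters. So $\mathcal L$ is injective.

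The symmetric matrices have dimension $\nu$, which proves (2). For (3), choose a $k$-dimensional subspace $W$ containing $a_j$ for all $j\in I$. By (1), the quadratic form of $L_{y_j}(h)$ vanishes on $W^\perp$ when $j\in I$. Symmetric matrices with this property form a space of dimension
$$
\nu-\tfrac12(n-k)(n-k+1)=n+(n-1)+\dots+(n-k+1).
$$
By injectivity, this number bounds $\sum_{j\in I}(1+\dim V_j)$. ∎

Write $x_+=\max\{x,0\}$ and
$$
D_k(r)=\min\Big\{\sum_{j=1}^k(n-j)_+,\ (\nu-r)_+\Big\}.
$$

**Theorem 4.3.** *The filters of any optimal design with $r$ filters can be chosen, without changing their times or responses, so that any $k$ of them have at most $D_k(r)$ fractional entries in total. If every $n$ rows of $P$ are linearly independent, no change is needed.*

*If $\sigma^2=0$, both statements hold with $D_k(m)$ in place of $D_k(r)$. If in addition $m\ge\nu$, every optimal design is binary.*

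*Proof.* By Lemma 3.2 we may arrange that filter $j$ has exactly $\dim V_j$ fractional entries. This is automatic when every $n$ rows are independent, because $\dim V_j\le n-1$.

If $\sigma^2>0$, apply Theorem 4.2. For $k>n$, inequality (2) suffices, since $\nu-r\le\nu-n=\sum_{j=1}^n(n-j)$.

If $\sigma^2=0$ and an optimal design has a fractional entry, then all optimal designs use $m$ filters by Theorem 4.1. Theorem 4.2 then applies with $r=m$. It gives the stated bounds and also shows that $m<\nu$. ∎

## 5. SPECTRA ATTAINING THE BOUNDS

Fix $n\ge2$ and integers $d_1,\dots,d_n$ with $0\le d_k\le n-k$, and put $m=\nu-\sum_kd_k$. We will force these numbers of fractional entries.

Each species will have one strong peak, and each pair of species $k<l$ will share one weak peak. Near-optimality will require the filters that measure species $k$ to transmit, on average, nearly a prescribed fraction $\xi_{kl}$ of the shared peak. Each such requirement costs either a fractional entry or an additional filter.

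Choose $G_k\subseteq\{k+1,\dots,n\}$ of size $n-k-d_k$, so that $\sum_k(|G_k|+1)=m$. For $k<l$, choose
$$
0<\xi_{kl}<\frac1{4n}\quad(l\in G_k),\qquad \xi_{kl}=\frac12\quad(l\notin G_k).
$$
We require that $(\xi_{kl})_{l\in G_k}$ lie in no proper affine subspace of $\mathbb R^{G_k}$ spanned by points of $\{0,1\}^{G_k}$. This excludes only finitely many proper affine subspaces.

**Lemma 5.1.** *There is $\delta\in(0,1]$ with the following property. For each $k$, take a nonempty list of points $(x_l)_{l>k}\in[0,1]^{n-k}$ with probability weights, and write $\langle\cdot\rangle_k$ for the weighted average. Suppose that the lists have total length at most $m$ and that*
$$
|\langle x_l\rangle_k-\xi_{kl}|\le\delta\quad(k<l),\qquad
\langle x_l(1-x_l)\rangle_k\le\delta\quad(l\in G_k). \tag{5}
$$
*Then the $k$th list has length $|G_k|+1$ and contains a point with $0<x_l<1$ for all $d_k$ indices $l>k$ outside $G_k$.*

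*Proof.* Otherwise take counterexamples with $\delta\to0$. Pass to a subsequence along which the lengths are constant and all points and weights converge. The limit satisfies (5) with $\delta=0$.

In the limit, the points of positive weight in list $k$ project to $\{0,1\}^{G_k}$, and their projections have mean $(\xi_{kl})_{l\in G_k}$. By the choice of $\xi$, there are at least $|G_k|+1$ distinct projections. The total length is at most $m$, so list $k$ has exactly $|G_k|+1$ points, all with positive weight and with distinct projections.

The points with nonzero projection have total weight at most $\sum_{l\in G_k}\xi_{kl}<1/4$. Hence a single point has weight greater than $3/4$. For $l\notin G_k$ the mean of $x_l$ is $1/2$, so this point has $1/4<x_l<2/3$. These strict inequalities hold far enough along the subsequence, a contradiction. ∎

**Theorem 5.2.** *Let $n\ge2$, let $0\le d_k\le n-k$ be integers, and let $m=\nu-\sum_kd_k$ and $\sigma^2=0$. There are spectra with $N=\nu$ bins and positive rates such that every optimal design uses $m$ filters. After renumbering, filter $k$ has exactly $d_k$ fractional entries for $k\le n$, and the remaining filters are binary.*

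*Proof.* **Step 1: the spectra.** Take $\delta$ from Lemma 5.1 and let $\xi_0=\min\xi_{kl}$. Fix $\rho$ so large that
$$
\rho\xi_0\ge n+1,\qquad \frac{n^3}{\rho}\le\frac\delta2,\qquad
\sqrt{\frac{2n^2}{\rho}}+\frac{n^2}{\rho\xi_0}\le\delta. \tag{6}
$$
Put $s_k=\rho^{\,n-k}$ and $\lambda_k=s_k^2$. For $k<l$, let $\alpha_{kl}=1$ if $l\in G_k$ and $\alpha_{kl}=\delta/n^2$ otherwise. Set
$$
q_{kl}=s_k/s_l\ge\rho,\qquad b_{kl}=b_{lk}=s_l\sqrt{\alpha_{kl}s_k},\qquad
g_{kl}=2\alpha_{kl}s_k(q_{kl}+1)\xi_{kl}.
$$
Let $R$ be the $\nu\times n$ matrix with rows
$$
\lambda_k\mathbf e_k\quad(1\le k\le n),\qquad
\varepsilon b_{kl}(\mathbf e_k+\mathbf e_l)+\varepsilon^2g_{kl}\mathbf e_k\quad(k<l).
$$
We call these the main bins and the shared bins. Let $\Lambda_k=\lambda_k+O(\varepsilon)$ be the $k$th column sum, and put $P=R\operatorname{diag}(\Lambda)^{-1}$. The assumptions of Section 2 hold.

We show that every sufficiently small $\varepsilon>0$ works. All other parameters are now fixed. Constants and error terms below may depend on them, but are uniform over the designs considered.

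**Step 2: an exact formula for the objective.** Drop the constraint on total time and minimize
$$
J=\operatorname{tr}M^{-1}+\sum_jt_j .
$$
Multiplying all times by $\theta$ divides $\operatorname{tr}M^{-1}$ by $\theta$. Hence the optimal designs are exactly the minimizers of $J$, with their times rescaled.

For a filter $f$ write $u=R^Tf$ and $|u|=\sum_ku_k$. Use the weights $c_j=t_j/|u_j|$ as variables in place of the times. Define
$$
K=\sum_jc_ju_ju_j^T,\qquad K_0=\operatorname{diag}(\Lambda_ks_k),\qquad \Delta=K-K_0 .
$$
Then $K=\operatorname{diag}(\Lambda)M\operatorname{diag}(\Lambda)$, so $\operatorname{tr}M^{-1}=\sum_k\Lambda_k^2(K^{-1})_{kk}$. The identity
$$
K^{-1}=2K_0^{-1}-K_0^{-1}KK_0^{-1}+K_0^{-1}\Delta K^{-1}\Delta K_0^{-1}
$$
gives
$$
J=J_0+\sum_jc_j\psi(u_j)+\sum_k\frac{(\Delta K^{-1}\Delta)_{kk}}{\lambda_k}, \tag{7}
$$
where
$$
J_0=2\sum_k\frac{\Lambda_k}{s_k},\qquad \psi(u)=\sum_ku_k\Big(1-\frac{u_k}{\lambda_k}\Big).
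$$

Measuring the $n$ main bins separately, with weights chosen so that $K=K_0$, gives $J=J_0$. A minimizer therefore has $J\le J_0$, so its total time and its matrix $K$ are bounded. The last sum in (7) is then at least a positive constant times $\|\Delta\|^2$. Also $\psi(u)\ge-C\varepsilon|u|$, because $u_k\le\Lambda_k$. It follows that $\|\Delta\|^2=O(\varepsilon)$, and hence
$$
Q:=K^{-1}\operatorname{diag}(\Lambda)^2K^{-1}=\operatorname{diag}(1/\lambda_k)+o(1).
$$

**Step 3: the form of the filters.** Consider one filter of a minimizer, with vector $u$ and weight $c$. Stationarity in $c$ gives $u^TQu=|u|$. Thus $|u|$ is bounded away from zero, so $c$ is bounded, and $\psi(u)=o(1)$. Every summand of $\psi(u)$ is at least $-C\varepsilon$, so every summand is $o(1)$. Therefore
$$
u=\sum_{k\in S}\lambda_k\mathbf e_k+o(1)
$$
for a nonempty set $S$, which we call the *type* of the filter.

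The derivative of $J$ with respect to the filter's entry in bin $i$ is
$$
c\big(|R_i|-2u^TQR_i\big)=c|R_i|\Big(1-\frac{2\sum_{k\in S}R_{ik}}{|R_i|}+o(1)\Big).
$$
For small $\varepsilon$, the entry is therefore 1 if all species in the bin belong to $S$, and 0 if none does.

So $u=\sum_{k\in S}\lambda_k\mathbf e_k+z$ exactly, where $z=O(\varepsilon)$ comes from the shared bins, and
$$
\psi(u)=\sum_{k\notin S}z_k-\sum_{k\in S}z_k-\sum_k\frac{z_k^2}{\lambda_k}.
$$
A shared bin with exactly one species in $S$ contributes nothing at order $\varepsilon$. For $|S|\ge2$ we obtain
$$
\psi(u)=-2\varepsilon\sum_{k<l,\ k,l\in S}b_{kl}+O(\varepsilon^2). \tag{8}
$$
For $S=\{k\}$, let $x_l$ be the entry in the bin shared by $k$ and $l$. Then
$$
\psi(u)=\varepsilon^2\Big[\sum_{l<k}g_{lk}x_l-\sum_{l>k}g_{kl}x_l-\sum_{l\ne k}\frac{b_{kl}^2x_l^2}{\lambda_l}-\frac1{\lambda_k}\Big(\sum_{l\ne k}b_{kl}x_l\Big)^2\Big]+O(\varepsilon^3). \tag{9}
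$$

Let $\omega$ be the total weight of the filters with $|S|\ge2$. Each of them contributes at least its weight to some off-diagonal entry of $K$, and all contributions to $K$ are nonnegative. Hence $\omega\le C\|\Delta\|$. Now (7)–(9) and $J\le J_0$ give $\|\Delta\|^2\le C(\varepsilon\|\Delta\|+\varepsilon^2)$. Thus
$$
\|\Delta\|=O(\varepsilon),\qquad \omega=O(\varepsilon),\qquad
\sum_{j\text{ of type }\{k\}}c_j=\frac1{s_k}+O(\varepsilon), \tag{10}
$$
where the last relation follows from $K_{kk}=s_k^3+O(\varepsilon)$. In particular, every type $\{k\}$ occurs.

**Step 4: expansion to second order.** Let $\langle\cdot\rangle_k$ be the average over the filters of type $\{k\}$, with weights proportional to $c_j$. For $k<l$ define the nonnegative, bounded quantities
$$
X_{kl}=\langle x_l\rangle_k,\qquad Y_{kl}=\langle x_k\rangle_l,\qquad
Z_{kl}=\frac{\lambda_k\lambda_l}{\varepsilon b_{kl}s_k}\sum_{j:\ k,l\in S_j}c_j,
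$$
where $S_j$ is the type of filter $j$. Put $U_{kl}=X_{kl}+Y_{kl}/q_{kl}+Z_{kl}$. Inside sums over $k<l$ we omit the subscript $kl$.

By (10), for $k<l$,
$$
\Delta_{kl}=\varepsilon b_{kl}s_kU_{kl}+O(\varepsilon^2),\qquad K^{-1}=\operatorname{diag}(s_k^{-3})+O(\varepsilon).
$$
Since $b_{kl}^2s_k^2\,(s_k^{-2}s_l^{-3}+s_l^{-2}s_k^{-3})=\alpha_{kl}(q_{kl}+1)$, the last sum in (7) equals
$$
\varepsilon^2\sum_{k<l}\alpha(q+1)U^2+\sum_k\frac{\Delta_{kk}^2}{s_k^5}+O(\varepsilon^3).
$$
By (8)–(10), the first sum in (7) equals
$$
\varepsilon^2\Big\{\sum_{k<l}\alpha\big[-2Z-2(q+1)\xi X+2q(q+1)\xi Y-\langle x_l^2\rangle_k\big]-\Omega\Big\}+O(\varepsilon^3),
$$
where
$$
\Omega=\sum_{k<l}\frac{\alpha}{q}\langle x_k^2\rangle_l+\sum_k\frac1{s_k^3}\Big\langle\Big(\sum_{l\ne k}b_{kl}x_l\Big)^2\Big\rangle_k .
$$
For $k<l$ we have $b_{kl}^2/s_k^3=\alpha_{kl}/q_{kl}^2$ and $b_{kl}^2/s_l^3=\alpha_{kl}q_{kl}$. The Cauchy–Schwarz inequality and $x^2\le x\le1$ therefore give
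$$
0\le\Omega\le\sum_{k<l}\alpha\big[(n+1)qY+n/q^2\big]. \tag{11}
$$

Add the two expansions and complete the square, using $X=U-Y/q-Z$. The result is
$$
J=J_1+\varepsilon^2\Psi+\sum_k\frac{\Delta_{kk}^2}{s_k^5}+O(\varepsilon^3), \tag{12}
$$
where $J_1=J_0-\varepsilon^2\sum_{k<l}\alpha[(q+1)\xi^2+\xi]$ does not depend on the design, and
$$
\begin{aligned}
\Psi=\sum_{k<l}\alpha\Big[&(q+1)(U-\xi)^2+(\xi-X)+\langle x_l(1-x_l)\rangle_k\\
&+\big(2(q+1)\xi-2\big)Z+2(q+1)(q+q^{-1})\xi Y\Big]-\Omega .
\end{aligned} \tag{13}
$$
This derivation applies to any design that satisfies (10) and whose filters have the form found in Step 3.

**Step 5: a comparison design.** For each $k$ take $|G_k|+1$ filters of type $\{k\}$, so $m$ filters in all. In each of them set $x_l=0$ for $l<k$, and $x_l=1/2$ for $l>k$ outside $G_k$. On $G_k$, let the entries form the unit vector $\mathbf e_l$ with relative weight $\xi_{kl}$, for each $l\in G_k$, and the zero vector with the remaining weight.

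Scale the weights of these filters so that they contribute exactly $(K_0)_{kk}$ to $K_{kk}$. Then (10) holds and $\Delta_{kk}=O(\varepsilon^2)$. Moreover $X=U=\xi$ and $Y=Z=0$, so
$$
\Psi\le\sum_{k<l}\alpha\langle x_l(1-x_l)\rangle_k\le\frac{n^2}{2}\cdot\frac{\delta}{n^2}\cdot\frac14=\frac\delta8 .
$$
By (12), every minimizer has $\Psi\le\delta/8+O(\varepsilon)$.

**Step 6: conclusion.** For a minimizer, insert into (13) the bound (11), the inequality $q\xi\ge n+1$, and
$$
\xi-X\ge\xi-U\ge-\frac q2(U-\xi)^2-\frac1{2q}.
$$
The coefficients of $Y$ and $Z$ that remain are at least $q\xi$. Also $\sum_{k<l}\alpha\,(n/q^2+1/(2q))\le n^3/\rho$. For small $\varepsilon$ we conclude from (6) that
$$
\sum_{k<l}\alpha\Big[\frac q2(U-\xi)^2+q\xi(Y+Z)+\langle x_l(1-x_l)\rangle_k\Big]\le\Psi+\frac{n^3}\rho\le\delta .
$$
Every term on the left is nonnegative. Since $\alpha_{kl}=1$ for $l\in G_k$, the second condition in (5) holds. Since $\alpha\ge\delta/n^2$ for every pair,
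$$
|X-\xi|\le|U-\xi|+Y+Z\le\sqrt{\frac{2n^2}\rho}+\frac{n^2}{\rho\xi_0}\le\delta,
$$
which is the first condition.

Apply Lemma 5.1 to the filters of types $\{1\},\dots,\{n\}$. There are $m$ of them, so they make up the whole design, and some filter of type $\{k\}$ has at least $d_k$ fractional entries.

The fractional entries of a filter of type $\{k\}$ lie in bins shared by $k$ and another species. The rows of these bins are linearly independent, so filter $j$ has exactly $\dim V_j$ fractional entries. All optimal designs use $m$ filters, so (2) applies and bounds the total by $\nu-m=\sum_kd_k$. The counts are therefore exactly as stated. ∎

**Corollary 5.3.** *Let $n\ge2$, $n\le m\le\nu$ and $\sigma^2\ge0$. Among the admissible pairs $(P,\Lambda)$ with $N=\nu$, there is a nonempty open set on which every optimal design uses $m$ filters and, for every $k\le m$, has $k$ filters with at least $D_k(m)$ fractional entries in total.*

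*Proof.* Apply Theorem 5.2 with $d_k=D_k(m)-D_{k-1}(m)$ for $k\le n$, where $D_0(m)=0$. These numbers satisfy $0\le d_k\le n-k$ and sum to $\nu-m$.

In the compact space of $m$ filters and $m$ nonnegative times summing to 1, the asserted property defines an open set. This set contains all optimal designs of the example. Near the example the rates are positive, so the error is jointly continuous, with values in $(0,\infty]$, in the design, $P$, $\Lambda$ and $\sigma^2\ge0$. As the data tend to those of the example, limit points of optimal designs are therefore optimal. Hence the property persists for all nearby $(P,\Lambda)$ and all small $\sigma^2$.

Finally, multiplying $\Lambda$ and $\sigma^2$ by the same positive constant divides $M$ by that constant and preserves the optimal designs. This gives every $\sigma^2>0$. ∎

## 6. DISCUSSION

For $m=n$, the sharp total is $n(n-1)/2$, half of the bound in [1], and it is attained by the pattern $(n-1,n-2,\dots,1,0)$. For three species without read noise, the bounds on the total compare as follows.

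| Allowed filters $m$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| Bound from [1, Theorem 4.1] | 6 | 8 | 10 | 12 |
| Exact worst case | 3 | 2 | 1 | 0 |

For $n\le m<\nu$, Corollary 5.3 gives an open set of problems with no binary optimal design. For $m=\nu$, it shows that all $\nu$ filters can be needed, which extends the two-species example announced in [1] to every $n\ge2$. More than $\nu$ filters are never needed, by (2) applied to an optimal design with the fewest filters.

The examples concern exact optimality. Their advantage over binary designs is $O(\varepsilon^2)$, so they do not show that rounding is costly in practice. We have also not classified all patterns permitted by Theorem 4.3. For instance, we do not know whether the pattern $(1,1,1)$ can be forced when $m=n=3$.

## 7. CONCLUSION

Exposure times and fractional transmissions draw on the same $n(n+1)/2$ degrees of freedom of the information matrix. This gives bounds on the fractional entries of every subset of an optimal set of filters, with or without read noise, and the bounds are attained for suitable spectra and rates. Without read noise, each additional filter lowers the worst-case total by exactly one, until it reaches zero at $m=n(n+1)/2$.
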